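\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Searching the Honeycomb Grid along Random Spanning Trees:\\ Uniform versus Depth-First}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{GSST} algorithm clears a graph of an invisible evader by drawing $M$ random spanning trees, searching the graph along each of them, and keeping the search with the fewest searchers. Kehagias, Hollinger and Gelastopoulos asked how large $M$ must be, and why \emph{uniform} spanning trees beat random \emph{depth-first} (DFS) trees on grid-like graphs.

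We answer both questions for the $n\times n$ honeycomb grid, whose search number is $\Theta(n)$. For $2\le M\le e^{n}$, GSST with labeled edge selection uses, with high probability, $n^{5/4+o(1)}/(\log M)^{1/4}$ searchers with uniform trees, and $n^{4/3+o(1)}/(\log M)^{1/3}$ searchers with DFS trees grown from the root of the search. No other edge selection rule improves the second formula. In particular, one uniform tree beats the best of $\exp(n^{1/4-\eps})$ such DFS trees. For either kind of tree and any selection rule, $e^{\Omega(n)}$ trees are needed to come within a constant factor of the optimum.

The results on uniform trees also hold for the square grid. The case of DFS trees on the square grid remains open.
\end{abstract}

\section{Introduction}

This paper is about the cost of clearing a graph along a random spanning tree. The setting is \emph{node search} in the sense of Kehagias, Hollinger and Gelastopoulos \cite{KHG}. An invisible and arbitrarily fast evader hides in the nodes of a graph. A team of searchers enters at one node and must sweep the graph without letting the evader back into the swept part. The algorithm GSST (Guaranteed Search by Spanning Tree) draws a random spanning tree, makes all clearing moves along it, and posts guards where necessary. It does this $M$ times and returns the cheapest search. Two questions about it are raised in \cite{KHG}.

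\begin{enumerate}
\item \emph{How many trees are needed?} Some variants find an optimal search with probability $1-\alpha^M$, where $\alpha<1$ is not estimated. What does a given budget $M$ achieve?
\item \emph{Which trees should be drawn?} In the experiments on grids and grid-like graphs, uniform spanning trees did better than trees produced by random depth-first search. The concluding section of \cite{KHG} asks for a mathematical explanation.
\end{enumerate}

Let us briefly review related work. The journal paper on GSST \cite{HKS} also proves only eventual optimality, and we know of no quantitative analysis of the algorithm on grids. The parameter that turns out to govern it, spanning tree \emph{congestion}, has been studied mainly as a quantity to be minimized \cite{Ost,Kol}.

The relevant exponents come from probability theory. Paths in a planar uniform spanning tree have growth exponent $5/4$ \cite{Ken,Mas}. Tail bounds for the length of one such path in $\ZZ^2$ appear in \cite{BM}. The sharp lower tail is due to Barlow, Croydon and Kumagai \cite{BCK}, and it is the closest precedent for our results on uniform trees. Sheffield \cite{She} showed that the depth-first trees of a honeycomb graph correspond to the two-colorings of its faces, so that a random one is a function of critical percolation. The lowest crossing in that model has exponent $4/3$ \cite{Smi,SW,MZ}; its lower tail is studied in \cite{KZ,DHS}. For GSST it is not enough to control one curve. We must control all the cuts of a tree at once, and do so on events of probability as small as $1/M$.

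Our main result is Theorem \ref{main}. It concerns the $n\times n$ honeycomb grid, which can be drawn as a brick wall and so is a depleted square grid. For every budget $2\le M\le e^n$, the number of searchers returned by GSST with labeled edge selection is, with high probability,
\[
\frac{n^{5/4+o(1)}}{(\log M)^{1/4}}\quad\text{for uniform trees},\qquad\qquad
\frac{n^{4/3+o(1)}}{(\log M)^{1/3}}\quad\text{for DFS trees}.
\]
The second formula stays the same if each DFS tree is cleared in the best possible order. So uniform trees win by a polynomial factor for every budget up to $\exp(n^{1-\eps})$. Both are far from the optimum, which is $\Theta(n)$. Whatever the selection rule, a constant-factor approximation takes $e^{\Omega(n)}$ iterations.

Three restrictions should be kept in mind. The results are asymptotic. The depth-first search is started at the node where the searchers enter. Finally, although everything we prove about uniform trees also holds on the square grid, our analysis of DFS trees uses the honeycomb structure.

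The \emph{main idea} is the following. At some moment the clear region is bounded by a curve of diameter about $n$, and this curve must be guarded. It is a fractal of dimension $d=5/4$ or $d=4/3$. Straightening it at all scales above $r$ has probability about $e^{-n/r}$ and leaves it with length about $(n/r)\,r^d$. A nested construction shortens all the cuts of the tree for essentially the same price. Setting $n/r=\log M$ gives the two formulas.

Section \ref{prelim} fixes the notation. Section \ref{cong} relates searches to congestion, and Section \ref{paths} develops two general estimates for random paths. DFS trees are treated in Section \ref{dfs} and uniform trees in Section \ref{ust}. They are compared in Section \ref{comp}, and Section \ref{concl} lists open problems. The known results that we use are stated in Appendices \ref{appA} and \ref{appB}.

\section{Preliminaries}\label{prelim}

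\subsection{Basic concepts and notation}

Let $\bG=(V,E)$ be a connected graph with $N\ge2$ nodes, maximum degree $\Delta$ and a \emph{root} $u_0$. Searchers are placed at $u_0$ and slide along edges, one move at a time. A node is \emph{clear} once it has been visited, and \emph{dirty} before that. A \emph{frontier node} is a clear node with a dirty neighbor. A \emph{search} is a sequence of moves which clears all nodes and keeps a searcher on every frontier node after every move. These are the rooted, internal, monotone, connected node clearing searches of \cite{KHG}. We write $s(\bG)$ for the least number of searchers in a search, over all roots.

Let $\delta(S)$ be the set of edges with exactly one end in $S\subseteq V$. If $S$ is the clear set at some time, then
\begin{equation}\label{guard}
\text{the search uses at least } |\delta(S)|/\Delta \text{ searchers.}
\end{equation}

Let $\bT$ be a spanning tree rooted at $u_0$. A search \emph{follows} $\bT$ if every node other than $u_0$ is first entered from its parent. The least number of searchers in such a search is $s(\bG,\bT)$. Let $V[v]$ consist of $v$ and its descendants. We call these sets \emph{subtrees}, and call them \emph{proper} when $v\ne u_0$. The \emph{congestion} of $\bT$ is
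\[
\kappa(\bT)=\max_{v\neq u_0}|\delta(V[v])|.
\]

\subsection{The GSST variants}

An iteration of GSST starts from a root, which may be fixed or random. It then generates a tree by one of two methods.
\begin{enumerate}
\item \textbf{Uniform.} All spanning trees are equally likely.
\item \textbf{DFS.} Start at $u_0$. Move to a uniformly chosen unvisited neighbor if there is one, and backtrack otherwise. Every edge of $\bG$ then joins a node to one of its ancestors.
\end{enumerate}
A \emph{selection rule} next produces a search which follows $\bT$. No rule can use fewer than $s(\bG,\bT)$ searchers.

Our upper bounds are for \emph{labeled selection} \cite[Section 5.2]{KHG}, which uses the labels of Barri\`ere et al.\ \cite{BFFS}. A node without children has label $1$. A node with one child has the label of that child. Any other node has label $\max(\lambda_1,\lambda_2+1)$, where $\lambda_1\ge\lambda_2$ are the two largest labels of its children. List the nodes in preorder, visiting the children of each node in nondecreasing order of label. Ties may be broken arbitrarily, so both GSST-L and GSST-LR are covered.

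Call a move from a clear node $u$ to its dirty child $v$ \emph{free} if $v$ is the only dirty neighbor of $u$ in $\bG$. The guard at $u$ can make such a move himself. The rule repeats the following step.
\begin{quote}
If there are more searchers than frontier nodes, a spare searcher clears the first dirty node of the list. Otherwise the earliest free move is made. If there is none, a searcher is added.
\end{quote}
We write $s_L(\bG,\bT)$ for the number of searchers used.

\subsection{Grids and rims}

Let $\LL$ be either the square lattice on $\ZZ^2$, or the triangular lattice obtained by adding the edges from $x$ to $x+(1,-1)$. We call its vertices \emph{cells} and regard them as the faces of the dual lattice $\LL^*$, which is square or hexagonal. Distances and diameters are measured in the maximum norm, and $B(x,\rho)=\{y:|y-x|\le\rho\}$. Paths are simple.

Let $\Lambda=\{1,\dots,n\}^2$. The nodes and edges of $\LL^*$ around the cells of $\Lambda$ form the \emph{square grid} $\bQ_n$ or the \emph{honeycomb grid} $\bH_n$. We write $\bG_n$ for either one. Its faces are the cells of $\Lambda$ and the outer face. Its dual graph is $\LL$ with all cells outside $\Lambda$ identified. The faces containing $u_0$ are the \emph{root faces}, and those among them which are cells are the \emph{root cells}.

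Suppose that $D$ and $V\setminus D$ are both nonempty and connected. Then the edges dual to $\delta(D)$ form a simple cycle, the \emph{rim} $F(D)$. Its vertices are the faces which have nodes both in $D$ and outside $D$, and there are $|\delta(D)|$ of them. Consequently,
\begin{equation}\label{side}
\begin{array}{c}
\text{if a connected set of faces avoids $F(D)$, then the nodes}\\
\text{of these faces are all in $D$ or all outside $D$.}
\end{array}
\end{equation}

Throughout, $\eps>0$ is small and fixed, and $n$ is large. The letters $c,C$ denote positive constants which may change from line to line. They may depend on fixed exponents such as $\eps$, but not on $n$, $r$, $M$ or the root.

\section{Search and congestion}\label{cong}

The results of this section are deterministic. The first two hold for every graph. Put $b=2\Delta^2\log_2N$.

\begin{lemma}\label{few}
Under labeled selection, the clear set $S$ always has at most $b$ edges of $\bT$ in $\delta(S)$.
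\end{lemma}

\begin{proof}
By induction, the label of $v$ is at most $1+\log_2|V[v]|$. Labels do not increase down the tree, and a node with a later sibling has a smaller label than its parent. Let $w$ be the first dirty node of the list. The nodes from $w$ onwards form $V[w]$ together with the subtrees of the later siblings of $w$ and of its ancestors. These are at most $1+\Delta\log_2N$ subtrees.

Every clear node in these subtrees was cleared by a free move, since $w$ was dirty at the time. The first child of a node with several children cannot be cleared by a free move. So the clear part of each subtree is empty or is a path in which every node but the last has exactly one child. Each subtree therefore contributes at most $\Delta$ tree edges to $\delta(S)$.
\end{proof}

\begin{theorem}\label{kappa}
For every spanning tree, $s_L(\bG,\bT)\le 1+b\,\kappa(\bT)$. For every DFS tree, $s(\bG,\bT)\ge\kappa(\bT)/\Delta$.
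\end{theorem}

\begin{proof}
By Lemma \ref{few} the dirty set is a union of at most $b$ subtrees, so $|\delta(S)|\le b\kappa(\bT)$. A searcher is added only when there are exactly as many searchers as frontier nodes. This proves the first claim.

Now consider any search which follows a DFS tree. Just before $v$ is cleared, $V[v]$ is dirty and all ancestors of $v$ are clear. Every edge leaving $V[v]$ goes to such an ancestor. Hence $\delta(V[v])\subseteq\delta(S)$, and (\ref{guard}) applies.
\end{proof}

\begin{remark}\label{good}
When $\Delta$ is bounded, good trees for labeled selection always exist. An optimal search orders the nodes so that every initial segment is left by at most $\Delta s(\bG)$ edges. Split this order in half, treat the components of the two halves recursively, and join the resulting trees. This is recursive bisection as in \cite{Kol}. Each level adds at most $\Delta s(\bG)$ to the congestion, so the tree has $s_L=O(\Delta^3s(\bG)\log^2N)$. The polynomial losses found below are thus caused by the random generators.
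\end{remark}

On a grid, every search must at some time guard a rim of large diameter.

\begin{lemma}\label{long}
There is $c_0>0$ with the following property. In every search of $\bG_n$, at some time a component $D$ of the dirty set has in its rim a path of cells $\gamma$ of diameter at least $c_0n$, which stays at distance at least $c_0n$ from $\ZZ^2\setminus\Lambda$ and from the root cells.
\end{lemma}

\begin{proof}
Consider the first move after which no dirty component has more than $N/2$ nodes. It splits a component into at most four, and the largest of these, $D$, has $N/9\le|D|\le N/2$. The set $V\setminus D$ is connected.

Fix a small $\theta>0$. By (\ref{side}), $F(D)$ contains a cell $y$ at distance at least $\theta n$ from $\ZZ^2\setminus\Lambda$, since otherwise $D$ or $V\setminus D$ would have at most $C\theta n^2$ nodes. For the same reason $F(D)$ is not contained in $B(y,\theta n/2)$. So it contains a path from $y$ to the boundary of that box. This path has a subpath of diameter at least $\theta n/10$ at distance at least $\theta n/10$ from the root cells.
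\end{proof}

By (\ref{guard}) we get $s(\bG_n)\ge cn$. Clearing the cells row by row shows that $s(\bG_n)\le Cn$.

\section{Lengths of random paths}\label{paths}

We use two random environments on the infinite lattice $\LL$. One colors the cells black or white by independent fair coins. The other is the uniform spanning tree $\bU$ of $\LL$. Call an event \emph{permitted} if it is any event in the first case, or an increasing event in the second. Permitted events $A_i$ which are determined by disjoint finite sets of cells (for $\bU$, by the edges inside these sets) satisfy
\begin{equation}\label{prod}
\Pr\Big(\bigcap_iA_i\Big)\le\prod_i\Pr(A_i).
\end{equation}
For $\bU$ this is negative association; see (U1) in Appendix \ref{appB}.

\subsection{Lower bounds}

The next argument turns a statement about scaling limits into an exponential tail bound. It is a block renormalization in the spirit of \cite{KZ,AB}.

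\begin{definition}\label{system}
A \emph{path system} declares, for each integer $\rho\ge1$, certain paths of $\LL$ to be \emph{$\rho$-admissible}. The rule must be translation invariant and satisfy two conditions.
\begin{enumerate}
\item A subpath of a $\rho$-admissible path is $\rho'$-admissible for all $\rho'\le\rho$.
\item The event that a given path is $\rho$-admissible is permitted, and is determined within distance $2\rho$ of the path.
\end{enumerate}
A \emph{$\rho$-crossing at $x$} is a $\rho$-admissible path in $B(x,2\rho)$ from $B(x,\rho)$ to the boundary of $B(x,2\rho)$. The system has \emph{dimension at least $d$} if, for every $d'<d$,
\begin{equation}\label{dim}
\lim_{L\to\infty}\limsup_{s\to\infty}\Pr\left(\begin{array}{c}\text{some $Ls$-crossing at $0$ can be covered}\\ \text{by fewer than $L^{d'}$ squares of side $s$}\end{array}\right)=0.
\end{equation}
\end{definition}

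A \emph{$d$-arc} is a simple arc in the sphere all of whose nontrivial subarcs have Hausdorff dimension $d$. Convergence of paths will refer to the Hausdorff metric on the sphere.

\begin{lemma}\label{arcs}
Suppose that for every $\eta>0$ there are random paths $X^1_\rho,\dots,X^k_\rho$, with $k$ independent of $\rho$, such that
\begin{enumerate}
\item each $X^i_\rho/\rho$ converges in law to a random $d$-arc;
\item for large $\rho$, with probability at least $1-\eta$, every $\rho$-crossing at $0$ has a subpath of diameter at least $\rho/30$ whose cells all lie on one $X_\rho^i$.
\end{enumerate}
Then the system has dimension at least $d$.
\end{lemma}

\begin{proof}
A $d$-arc can be cut into finitely many pieces so that every subarc in $[-2,2]^2$ of diameter at least $1/30$ contains a piece. Each piece has lower box dimension at least $d$. So, for all large $L$, no such subarc can be covered by fewer than $L^{d'}$ closed squares of side $1/L$.

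For fixed $L$, the existence of such a cover passes to Hausdorff limits. Hence the $\limsup$ in (\ref{dim}) is at most $\eta$ plus a sum of $k$ probabilities, each of which tends to $0$ as $L\to\infty$.
\end{proof}

Tile $\ZZ^2$ by $s\times s$ squares, called \emph{$s$-blocks}. Blocks which share a side or a corner are adjacent. The \emph{corner} of a block is its lower left cell.

\begin{lemma}\label{peierls}
There is an absolute constant $p_0>0$ such that the following holds. Suppose that each $s$-block is declared \emph{bad} by a permitted event of probability at most $p_0$, determined within distance $10s$ of the block. Then a given block lies in a connected set of at least $m$ blocks, at least half of them bad, with probability at most $2^{-m}$.
\end{lemma}

\begin{proof}
There are at most $C^k$ ways to choose a connected set of $k$ blocks containing the given one, together with a subset of it. Among any $k/2$ blocks there are at least $k/1000$ with disjoint $10s$-neighborhoods. By (\ref{prod}) the probability is at most $\sum_{k\ge m}C^kp_0^{k/1000}$.
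\end{proof}

\begin{theorem}\label{renorm}
Let a path system have dimension at least $d$, and let $1\le d'<d$. Then, for every cell $x$ and all integers $1\le r\le\rho$,
\[
\Pr\left(\begin{array}{c}\text{some $r$-admissible path starting in $B(x,r)$ has}\\ \text{diameter at least $\rho$ and fewer than $c\rho\, r^{d'-1}$ cells}\end{array}\right)\le Ce^{-c\rho/r}.
\]
\end{theorem}

\begin{proof}
Given $s$ and $\ell$, declare an $s$-block bad if some $s$-crossing at its corner has fewer than $\ell$ cells. Call the pair $(s,\ell)$ \emph{valid} if this has probability at most $p_0$. An $s$-admissible path of diameter greater than $4s$ contains an $s$-crossing at the corner $y$ of every block it meets. Each cell lies in at most $25$ of the boxes $B(y,2s)$. Hence
\begin{equation}\label{fifty}
\text{if such a path meets $k$ blocks, at most half of them bad, it has at least $k\ell/50$ cells.}
\end{equation}

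Fix $d''\in(d',d)$. Choose an integer $L\ge5$ and then $s_0$ such that $L^{d''}\ge50L^{d'}$, such that $(4L+2)^22^{-L}\le p_0/2$, and such that the probability in (\ref{dim}), with exponent $d''$, is at most $p_0/2$ for all $s\ge s_0$.

Suppose that $(s,\ell)$ is valid and $s\ge s_0$. By Lemma \ref{peierls}, with probability at least $1-p_0$ every $Ls$-crossing at $0$ meets at least $L^{d''}$ of the $s$-blocks, and fewer than half of them are bad. By (\ref{fifty}), the pair $(Ls,L^{d'}\ell)$ is valid. The pair $(s_0,1)$ is trivially valid. So $(s,(s/s_0)^{d'})$ is valid for every $s$ of the form $s_0L^j$.

If $r<s_0$, the event in the theorem is empty for small $c$. Otherwise take the largest $s=s_0L^j$ with $s\le r$. By increasing $C$ we may assume that $\rho>4s$. A path as in the theorem starts in one of boundedly many $s$-blocks and meets at least $\rho/s$ of them. Lemma \ref{peierls} and (\ref{fifty}) finish the proof.
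\end{proof}

\subsection{Upper bounds}

The following estimate is a version of the nearest-neighbor moment method used in \cite{Ngu,BM}.

\begin{theorem}\label{count}
Let $0<\alpha<1$. For cells $x$ and integers $\rho\ge0$, let $A(x,\rho)$ be permitted events which are determined by $B(x,\rho)$, decrease with $\rho$, and have probability at most $C_0(1+\rho)^{-\alpha}$. Let $Z$ be a finite set of cells with radii $0\le\rho_x\le w$, where $w\ge1$. Put
\[
X=\#\{x\in Z:A(x,\rho_x)\text{ occurs}\},\qquad m=\sum_{x\in Z}(1+\rho_x)^{-\alpha}.
\]
Then $\Pr\big(X\ge C(m+kw^{2-\alpha})\big)\le e^{-k}$ for every integer $k\ge1$, where $C$ depends only on $\alpha$ and $C_0$.
\end{theorem}

\begin{proof}
Take distinct $x_1,\dots,x_k\in Z$, and let $d_i$ be the distance from $x_i$ to the nearest other point. The boxes around the $x_i$ with radii $\min(\rho_{x_i},\lfloor(d_i-1)/2\rfloor)$ are disjoint. By (\ref{prod}), all $k$ points are counted by $X$ with probability at most
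\[
C^k\prod_i\min(1+\rho_{x_i},d_i)^{-\alpha}.
\]
If $d_i\le\rho_{x_i}$, draw an arrow from $i$ to the index of the nearest other point, taking the smallest index in case of a tie. Every directed cycle then has length two.

Fix the pattern of arrows and sum over the positions of the points, starting from the leaves.
\begin{enumerate}
\item An index with an arrow which is not on a cycle contributes at most $\sum_{0<|y|\le w}|y|^{-\alpha}\le Cw^{2-\alpha}$.
\item An index without an arrow contributes at most $m$.
\item A cycle contributes at most $|Z|\sum_{0<|y|\le w}|y|^{-2\alpha}\le C|Z|w^{2-2\alpha}\le Cm\,w^{2-\alpha}$.
\end{enumerate}
So a cycle costs no more than the pattern obtained by deleting one of its two arrows. Summing over patterns gives
\[
\mathbb{E}\,[X(X-1)\cdots(X-k+1)]\le C^k(m+kw^{2-\alpha})^k,
\]
and Markov's inequality yields the claim.
\end{proof}

\section{Search on DFS trees}\label{dfs}

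In this section $\LL$ is the triangular lattice and $\bT$ is the random DFS tree of $\bH_n$.

\subsection{Rims and colors}

We first describe how rims change down the tree. This is Sheffield's correspondence \cite[Section 2.1]{She}, in a form suited to our purpose and for an arbitrary root.

Let $D=V[v]$ be a proper subtree. Write its rim as a word $(f_1,\dots,f_k)$, where $f_1$ is on the left of the tree edge entering $v$ and $f_k$ is on its right. Since $\bH_n$ is 2-connected, the root has one child, whose word consists of the two or three root faces. We also let $F(V)$ denote the set of root faces.

The subtrees of the children of $v$ are the components of $D\setminus\{v\}$. If $v$ has degree two, its child, if any, has the same word. If $v$ has degree three, let $f$ be the third face at $v$. There are two cases.

\begin{enumerate}
\item[\textbf{I.}] \emph{The face $f$ is not on the rim.} Then all nodes of $f$ lie in $D$, so $D\setminus\{v\}$ is connected. The depth-first search turns right or left with equal probability. The new word is $(f,f_1,\dots,f_k)$ after a right turn and $(f_1,\dots,f_k,f)$ after a left turn.
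\item[\textbf{II.}] \emph{The face $f$ equals $f_i$.} Then the dual triangle $f_1f_if_k$ around $v$ splits the region inside the rim. The left child, if any, has the word $(f_1,\dots,f_i)$. The right child, if any, has the word $(f_i,\dots,f_k)$. The order in which they are visited does not affect the tree.
\end{enumerate}

Each face occurs in Case I at most once, and root faces never do. So we may color all cells of $\LL$, and the outer face, by independent fair coins, and in Case I turn right exactly when $f$ is black. Black faces are then added at the left end of the word and white faces at the right end. Induction gives the following.

\begin{lemma}\label{word}
Every rim word consists of a segment of black faces, a segment of root faces and a segment of white faces, in this order; segments may be empty. In particular, a path in a rim which avoids the root faces changes color at most twice.
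\end{lemma}

We also note two immediate facts. A face which leaves the rim never returns further down the tree. Every face in the rim of a child is equal or adjacent to a face in the rim of its parent.

\begin{definition}
For a proper subtree $D$, let $D'=V[u]$ be the largest proper subtree which contains $D$ and whose rim meets $F(D)$. Let $D^+$ be the subtree of the parent of $u$.
\end{definition}

Thus either $D^+=V$, or $F(D^+)$ is disjoint from $F(D)$. The next lemma says that, away from $F(D^+)$, the rim of $D$ looks like a lowest crossing.

\begin{lemma}\label{arm}
Let $f\in F(D)$ be a cell and let $\rho\ge1$. Suppose that $B(f,\rho+2)$ lies in $\Lambda$ and avoids $F(D^+)$. Then a path of the color opposite to $f$ leads from a neighbor $g$ of $f$ to distance $\rho$ from $f$. Moreover, the edge $fg$ is dual to an edge with an end outside $D$.
\end{lemma}

\begin{proof}
Every face of $F(D')$ is equal or adjacent to a face of $F(D^+)$, so $F(D')$ avoids $B(f,\rho+1)$. Call the faces of $F(D')$ \emph{old}. Some old face stays in the word all the way from $D'$ to $D$. Hence every intermediate word consists of new black faces, then at least one old face, then new white faces.

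The face $f$ is new. By symmetry, assume that it was added at the left end, at a node $v\notin D$. Let $g$ be the right end of the word at that moment. Then $fg$ is dual to an edge at $v$. Now follow the right end of the word backwards in time. Successive right ends are equal or adjacent, and they are white until an old face is reached. Since no old face lies in $B(f,\rho+1)$, this walk contains the required white path.
\end{proof}

\begin{lemma}\label{escape}
Let $D\subseteq\widetilde D$ be proper subtrees, and let $B\subseteq\Lambda$ be a box without root cells. If $F(D)\not\subseteq B$, then $F(\widetilde D)\not\subseteq B$.
\end{lemma}

\begin{proof}
The faces outside $B$ form a connected set. Their nodes include $u_0\notin\widetilde D$, and also a node of $D$. Apply (\ref{side}).
\end{proof}

\subsection{The lower bound}

\begin{definition}
A monochrome path $\gamma$ is \emph{$\rho$-exposed} if each of its interior cells $f$ has a neighbor from which a path of the opposite color leads to distance $\rho$ from $f$, and these neighbors are all on the left of $\gamma$ or all on its right.
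\end{definition}

The exposed paths form a path system in the sense of Definition \ref{system}.

\begin{lemma}\label{exposed}
This system has dimension at least $4/3$.
\end{lemma}

\begin{proof}
We verify the hypothesis of Lemma \ref{arcs}. Take a bounded number of boxes $B(z,\rho/5)$, such that every cell of $B(0,2\rho)$ is within $\rho/100$ of a center $z$. Divide the boundary of each box into intervals of length about $\theta\rho$, where $\theta$ is small. Make these choices so that they converge after scaling by $1/\rho$.

Let $E$ be the event that, for one of the boxes and the midpoint $q$ of one of its intervals, three disjoint monochrome paths cross the annulus around $q$ from radius $3\theta\rho$ to radius $\rho/20$, and two of them lie in the box. The box is contained in a half-plane through $q$. By (P1), (P2) and Reimer's inequality,
\[
\Pr(E)\le C\theta^{-1}\cdot\theta^{1-c_1/2}\cdot\theta^{c_1},
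\]
where $c_1$ is the constant in (P1). This is less than $\eta$ for small $\theta$.

Suppose that $E$ fails, and let $\gamma$ be a $\rho$-crossing at $0$. Choose $y\in\gamma$ with $|y|=\lfloor3\rho/2\rfloor$, and a box $B$ of our family centered within $\rho/100$ of $y$. Follow $\gamma$ from $y$ in both directions to the first boundary cells $a,a'$ of $B$. Call the resulting subpath $\gamma'$. Beyond both $a$ and $a'$, the path $\gamma$ continues to distance at least $\rho/4$ from $B$.

The intervals $I\ni a$ and $I'\ni a'$ are neither equal nor adjacent. Otherwise the two halves of $\gamma'$ and the continuation beyond $a$ would produce $E$.

Now let $f\in\gamma'\cap B(y,\rho/20)$, and follow its path of the opposite color until it first meets the boundary of $B$. It cannot do so in $I$ or $I'$. Otherwise this path, one half of $\gamma'$ and the corresponding continuation would produce $E$. These paths all start on the same side of $\gamma'$ and cannot cross it. Hence they all end on the same boundary arc $A$ between $I$ and $I'$.

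Split the rest of the boundary into two arcs at a division point which separates $I$ from $I'$. Consider the crossing between these two arcs which has the color of $\gamma$ and is closest to $A$. It lies between $\gamma'$ and $A$, and it cannot cross the path from $f$ to $A$. So it contains $f$. It therefore contains a subpath of $\gamma$ of diameter at least $\rho/30$. The number of possible choices of box, arcs and color does not depend on $\rho$, and by (P3) each such crossing converges to a $4/3$-arc.
\end{proof}

A rim need not be exposed, since it may run close to an earlier rim. We deal with this by considering a bounded number of rims together.

\begin{theorem}\label{dfslow}
For the DFS tree of $\bH_n$ and every integer $1\le r\le n$,
\[
\Pr\big(s(\bH_n,\bT)<c\,n\,r^{1/3-\eps}\big)\le Cn^2e^{-cn/r}.
\]
\end{theorem}

\begin{proof}
Let $J$ be a large constant and put $R=10Jr$. We may assume that $r$ exceeds any given constant, because $s(\bH_n)\ge cn$. We may also assume that $R\le c_0n/10$, because otherwise the right side exceeds $1$.

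Declare the $R$-block with corner $x$ bad if $B(x,3R)$ contains either
\begin{enumerate}
\item[(a)] $J$ disjoint monochrome paths of diameter at least $R/4$, or
\item[(b)] an $r$-exposed path of diameter at least $r$ with fewer than $r^{4/3-\eps}$ cells.
\end{enumerate}
By (P1) and the BK inequality, (a) has probability at most $2(1-c)^{J/2}$. Fix $J$ so that this is at most $p_0/2$. For (b), apply Theorem \ref{renorm} with small scale $\lfloor r/\log^2r\rfloor$, large scale $r$ and exponent $4/3-\eps/2$. A union bound over $C\log^4r$ starting boxes shows that the probability of (b) tends to $0$ as $r\to\infty$. So Lemma \ref{peierls} applies.

Take a search which follows $\bT$, and let $D_0$ and $\gamma\subseteq F(D_0)$ be given by Lemma \ref{long}. Since $\bT$ is a DFS tree, every dirty component is a subtree; in particular $D_0$ is. Put $D_{i+1}=D_i^+$ as long as $D_i\ne V$. The rims of the proper subtrees in this sequence are pairwise disjoint, since a face never returns to the rim.

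\smallskip\noindent\textbf{Claim.} \emph{If $\gamma$ meets a block with corner $x$ which is not bad, then some $F(D_i)$ with $i<J$ has at least $r^{4/3-\eps}$ cells in $B(x,3R)$.}
\smallskip

Suppose not. Note that $B(x,4R)$ lies in $\Lambda$ and contains no root cell. Let $y_0$ be a cell of $\gamma$ in the block. We construct cells $y_i\in F(D_i)$ for $i<J$ with $|y_{i+1}-y_i|\le10r$, so that all of them lie in $B(x,2R)$.

Suppose that $y_i$ has been found. Then $D_i\ne V$, because $y_i$ is not a root cell. By Lemma \ref{escape}, $F(D_i)$ contains a path $\gamma_i$ in $B(x,3R)$ from $y_i$ to the boundary of that box. By Lemma \ref{word}, the initial part of $\gamma_i$ up to distance $4r$ from $y_i$ contains a monochrome subpath of diameter at least $r$.

If $F(D_{i+1})$ avoided $B(y_i,10r)$, this subpath would be $r$-exposed by Lemma \ref{arm}. Indeed, at an interior cell $f$ the edge $fg$ of that lemma is not a rim edge, because $g$ has the opposite color. So it leaves the rim on the side away from $D_i$. As (b) fails, the subpath would have at least $r^{4/3-\eps}$ cells, contrary to our assumption. Hence $y_{i+1}$ exists.

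The paths $\gamma_0,\dots,\gamma_{J-1}$ are disjoint and have diameter at least $R$. By Lemma \ref{word}, each contains a monochrome subpath of diameter at least $R/4$. So (a) holds, and this contradiction proves the Claim.

\smallskip
The path $\gamma$ meets at least $c_0n/R$ blocks. By Lemma \ref{peierls}, outside an event of probability $Cn^2e^{-cn/r}$, at least half of them are not bad. Each cell lies in at most $49$ of the boxes $B(x,3R)$. So the Claim gives
\[
J\kappa(\bT)\ \ge\ \frac{c_0n}{98R}\,r^{4/3-\eps},
\]
and Theorem \ref{kappa} completes the proof.
\end{proof}

\subsection{The upper bound}

Call a cell $x$ \emph{$\rho$-marked} if there is a set of at most six \emph{exceptional} integers with the following property. Whenever $1\le t<t'\le\rho$ and $[t,t']$ contains no exceptional integer, three disjoint monochrome paths cross the annulus $\{y:t\le|y-x|\le t'\}$. Every cell is $0$-marked.

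Discard the dyadic ranges which contain exceptional integers. There are at most $(2+\log_2\rho)^6$ ways to do so. What remains is at most seven disjoint annuli, and the product of their radius ratios is at least $c\rho$. So (P2) gives
\begin{equation}\label{mark}
\Pr(x\text{ is $\rho$-marked})\le C(1+\rho)^{-2/3+\eps}.
\end{equation}

\begin{lemma}\label{marked}
Let $\gamma$ be a monochrome path of cells in the rim of a proper subtree $D$, and let $f\in\gamma$. If $B(f,\rho+2)$ lies in $\Lambda$ and contains no root cell and no end of $\gamma$, then $f$ is $\rho$-marked.
\end{lemma}

\begin{proof}
The two halves of $\gamma$ give two of the paths in every annulus. Let $t_0$ be the distance from $f$ to the nearest cell of $F(D^+)$. Lemma \ref{arm} gives a third path, of the opposite color, up to radius $\min(\rho,t_0-3)$.

If $t_0\le\rho$, then $D^+\ne V$, so $F(D^+)$ is disjoint from $\gamma$. By Lemmas \ref{escape} and \ref{word}, it contains a path from radius $t_0$ to radius $\rho$ with at most two changes of color. Take as exceptional the integers $t_0-2$ and $t_0-1$ and the radii of the at most four cells at these changes.
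\end{proof}

\begin{theorem}\label{dfsup}
For the DFS tree of $\bH_n$ and every integer $1\le r\le n$,
\[
\Pr\big(s_L(\bH_n,\bT)\le n^{1+\eps}r^{1/3}\big)\ge e^{-Cn/r}.
\]
For $r=n$ the probability tends to $1$.
\end{theorem}

\begin{proof}
We force barriers which confine every monochrome path to a thin region, and then count the marked cells in that region.

\smallskip\noindent\textbf{I.} \emph{The barriers.} Put $\ell_j=2^{-j}n$ and $r_j=8^jr$, so that $\ell_jr_j^{1/3}=nr^{1/3}$. Let $j^*$ be the largest $j$ with $10r_j\le\ell_j$, or $0$ if there is none. Split $\Lambda$ into four nearly equal rectangles, and repeat this down to level $j^*$.

For a rectangle $Q$ of level $j\ge1$, let $Q'$ and $Q''$ be the sets of its cells at distance more than $r_j$ and more than $3r_j$, respectively, from its complement. Put $\Lambda'=\Lambda$. The rings $Q'\setminus Q''$ are pairwise disjoint, because $r_{j+1}>3r_j$.

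Let $E_Q$ be the event that the ring of $Q$ contains both a black and a white circuit around $Q''$. Using one half of the ring for each color, (P1) gives $\Pr(E_Q)\ge e^{-C\ell_j/r_j}$. These events are independent, so their intersection $E$ satisfies
\[
\Pr(E)\ge\exp\Big(-C\sum_j4^j\ell_j/r_j\Big)\ge e^{-Cn/r}.
\]
For $r=n$ there are no rings, and $\Pr(E)=1$.

\smallskip\noindent\textbf{II.} \emph{Confinement.} Let $U_Q$ be $Q'$ with the sets $P''$ removed for all children $P$ of $Q$. Suppose that $E$ holds. Let $\gamma$ be a monochrome path in $\Lambda$, and let $Q$ be the deepest rectangle with $\gamma\subseteq Q'$. Since $\gamma$ cannot cross a ring, $\gamma\subseteq U_Q$.

Let $Q$ have level $j$. Every cell of $U_Q$ is within distance $Cr_j$ of the complement of $U_Q$. For $j=j^*$ this holds because $\ell_j<160r_j$. At most $C\ell_j$ cells of $U_Q$ are at any given distance from the complement.

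\smallskip\noindent\textbf{III.} \emph{Counting.} Fix $Q$ and $a,a'\in U_Q$. Let $K$ consist of $a$, $a'$, the root cells and all cells outside $U_Q$. For $x\in U_Q$ put $\rho_x=\max(0,\dist(x,K)-3)$. Let $X$ be the number of $x\in U_Q$ which are $\rho_x$-marked.

By (\ref{mark}), Theorem \ref{count} applies with $\alpha=2/3-\eps$, $w=Cr_j$ and $m\le C\ell_jr_j^{1-\alpha}$. Take $k=\lceil(\ell_j/r_j)\log^2n\rceil$. Outside an event of probability $e^{-k}$,
\begin{equation}\label{Xbound}
X\le C\ell_jr_j^{1/3+\eps}\log^2n\le Cn^{1+\eps}r^{1/3}\log^2n.
\end{equation}
The variable $X$ depends only on the colors in $U_Q$. This set meets only the rings of $Q$ and of its children. So conditioning on $E$ multiplies the failure probability by at most $e^{C\ell_j/r_j}$, and it remains at most $\exp(-\frac12\log^2n)$. There are at most $Cn^6$ choices of $Q,a,a'$. Hence, given $E$, with probability tending to $1$ the bound (\ref{Xbound}) holds for all of them.

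By Lemma \ref{word}, a rim consists of at most three monochrome paths of cells and at most four other faces. Each of these paths lies in some $U_Q$. If its ends are $a,a'$, then by Lemma \ref{marked} all its cells are counted by the corresponding $X$. So $\kappa(\bT)\le Cn^{1+\eps}r^{1/3}\log^2n$. Apply Theorem \ref{kappa} and replace $\eps$ by $\eps/2$.
\end{proof}

\section{Search on uniform trees}\label{ust}

Now $\bT$ is a uniform spanning tree of $\bG_n$, which is either $\bH_n$ or $\bQ_n$. The duals of the edges outside $\bT$ form a uniform spanning tree $\bT^*$ of the dual graph. By (U1) we may couple it with $\bU$ so that
\begin{equation}\label{couple}
\text{every edge of $\bT^*$ between two cells of $\Lambda$ belongs to $\bU$.}
\end{equation}

\subsection{The lower bounds}

\begin{theorem}\label{ustlow}
For the uniform tree of $\bG_n$ and every integer $1\le r\le n$,
\[
\Pr\Big(s_L(\bG_n,\bT)<\frac{c\,n\,r^{1/4-\eps}}{\log n}\Big)\le Cn^2\exp\Big(-\frac{cn}{r\log n}\Big).
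\]
\end{theorem}

\begin{proof}
Declare the paths of $\bU$ admissible for every $\rho$. A $\rho$-crossing is a union of initial segments of two branches of $\bU$, and one of these segments has diameter at least $\rho/2$. By (U4), with probability at least $1-\eta$ every such segment joins one of boundedly many specified branches before reaching diameter $\rho/10$. These branches converge to $5/4$-arcs. So by Lemma \ref{arcs} the system has dimension at least $5/4$.

Apply Lemma \ref{long} to the search produced by labeled selection. The edges of $\gamma$ are dual to edges of $\delta(S)$, where $S$ is the clear set. By Lemma \ref{few}, all but $C\log n$ of them lie in $\bT^*$. By (\ref{couple}), $\gamma$ contains a path of $\bU$ of diameter at least $\rho=\lfloor cn/\log n\rfloor$.

If $r>\rho$ there is nothing to prove. Otherwise apply Theorem \ref{renorm} at every cell of $\Lambda$, and use (\ref{guard}).
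\end{proof}

An arbitrary search may have many tree edges in $\delta(S)$, so its rims need not run along $\bT^*$. They are nevertheless fractal.

\begin{theorem}\label{anylow}
There is an absolute constant $\zeta>0$ such that, for the uniform tree of $\bG_n$ and every integer $1\le r\le n$,
\[
\Pr\big(s(\bG_n,\bT)<c\,n\,r^{\zeta}\big)\le Cn^2e^{-cn/r}.
\]
\end{theorem}

\begin{proof}
Let $\bU^*$ be the tree on $\LL^*$ dual to $\bU$. Call a path $\gamma$ of cells $\rho$-admissible if no path of $\bU^*$ of diameter at most $\rho$ crosses more than two edges of $\gamma$. This event is increasing in $\bU$, and we obtain a path system.

We check the hypothesis of (U5) for the $\rho$-admissible paths in $B(0,2\rho)$. Consider a rectangle of large length $\ell\le6\rho$ and width $\ell/100$, and the disk of radius $\ell/20$ around its center. Fix a thin zigzag tube which leads from the center to the boundary of the disk and crosses the rectangle three times in the short direction.

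By the invariance principle, a random walk on $\LL^*$ stays in this tube until it leaves the disk with probability at least $c$. Its loop erasure then also crosses the rectangle three times. By Wilson's algorithm and the domination in (U1), $\bU^*$ contains such a path inside the disk with probability at least $c$. In that case no $\rho$-admissible path traverses the rectangle lengthwise. Well separated rectangles have disjoint disks. So by (\ref{prod}), $k$ such rectangles are all traversed with probability at most $(1-c)^k$. By (U5), the system has dimension at least $d$ for some $d>1$.

Now take any search which follows $\bT$, and the path $\gamma$ of Lemma \ref{long}. The clear set $S$ is connected in $\bT$, so a path of $\bT$ contains at most two edges of $\delta(S)$. By (\ref{couple}), every edge of $\bU^*$ which separates two cells of $\Lambda$ belongs to $\bT$. Hence $\gamma$ is $r$-admissible if $r\le c_0n/4$, and for larger $r$ there is nothing to prove. Theorem \ref{renorm} and (\ref{guard}) give the result with $\zeta=(d-1)/2$.
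\end{proof}

\subsection{The upper bound}

\begin{lemma}\label{short}
For every cell $x$ and $1\le\rho\le n^2$, with probability at least $1-n^{-10}$ every path of $\bU$ inside $B(x,\rho)$ has at most $C\rho^{5/4+\eps}\log^2n$ cells.
\end{lemma}

\begin{proof}
Let $A(x,\rho)$ be the event that $\bU$ contains a path through $x$ inside $B(x,\rho)$ with both ends on the boundary of this box. We first show that
\begin{equation}\label{twoarm}
\Pr(A(x,\rho))\le C(1+\rho)^{-3/4+\eps}.
\end{equation}
We may assume that $\rho$ is large. Let $Z$ be the set of points of a grid of spacing $\lfloor\rho/\log^2\rho\rfloor$ which lie in $B(x,2\rho)\setminus B(x,\rho/4)$. Begin Wilson's algorithm by generating the subtree spanned by $Z$.

By repeated use of (U2), a walk from a cell $u$ with $|u-x|=\rho$ hits this subtree before leaving $B(u,\rho/2)$, except with probability $e^{-c\log^2\rho}$. Suppose that the tree path from every such $u$ to the subtree stays in $B(u,\rho/2)$. Then $A(x,\rho)$ forces $x$ to lie on the path of $\bU$ between two points $y,z\in Z$.

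Fix $y$ and $z$, and root the algorithm at $y$. The path $\omega$ from $x$ to $y$ is a loop-erased walk. The cell $x$ lies between $y$ and $z$ exactly when a walk from $z$ first hits $\omega$ at $x$. By time reversal, this has conditional probability
\[
G_{\LL\setminus\omega}(z,z)\cdot\Pr\nolimits_x(\text{the walk reaches $z$ before returning to }\omega).
\]
The first factor is at most $C\log\rho$ by (U2). The second has mean at most $C\rho^{-3/4+\eps/2}$ by (U3). Summing over the $C\log^8\rho$ pairs $y,z$ proves (\ref{twoarm}).

Now let a path of $\bU$ in $B(x,\rho)$ have ends $a,a'$. Each of its cells $y$ satisfies $A(y,\rho_y)$ with $\rho_y=\min(|y-a|,|y-a'|)$. Apply Theorem \ref{count} with $\alpha=3/4-\eps$, $w=2\rho$, $m\le C\rho^{2-\alpha}$ and $k=\lceil\log^2n\rceil$, and sum over $a,a'$.
\end{proof}

Steering Wilson's algorithm to produce a short path is an idea used in \cite{BCK}. Here we steer it on a hierarchy of scales, so that all paths become short.

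\begin{theorem}\label{ustup}
For the uniform tree of $\bG_n$ and every integer $1\le r\le n$,
\[
\Pr\big(s_L(\bG_n,\bT)\le n^{1+\eps}r^{1/4}\big)\ge e^{-Cn/r}.
\]
For $r=n$ the probability tends to $1$.
\end{theorem}

\begin{proof}
Let $h$ be the height of $\bT^*$, rooted at the outer face. The rim of a subtree consists of a path of $\bT^*$ and one more edge, so $\kappa(\bT)\le2h+1$; compare \cite{Ost}. By Theorem \ref{kappa} it suffices to bound $h$. For $r=n$, use (\ref{couple}) and Lemma \ref{short}.

In general we may assume that $r$ is a power of two. Let $\ell_0$ be the least power of two greater than $n$. Put $\ell_j=2^{-j}\ell_0$ and $r_j=16^jr$, so that $\ell_jr_j^{1/4}=\ell_0r^{1/4}$. Let $j^*$ be the largest $j$ with $r_j\le\ell_j$.

Generate $\bT^*$ by Wilson's algorithm. Call a cell \emph{attached} if it is outside $\Lambda$ or already in the tree. Initially all of $\ell_0\ZZ^2$ is attached. In stage $j=1,\dots,j^*$ we attach $\ell_j\ZZ^2$ as follows. For each $z\in\Lambda\cap\ell_j\ZZ^2$, choose a point of $\ell_{j-1}\ZZ^2$ within distance $\ell_j$. Join it to $z$ by a straight chain of at most $\ell_j/r_j$ steps of size $r_j$, and start walks from the cells of the chain in order.

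Call such a walk \emph{successful} if its loop erasure stays within $4r_j$ of its start and has at most $Cr_j^{5/4+\eps}\log^2n$ cells. The walk starts within $r_j$ of an attached cell. So, by (U2), the first requirement holds with conditional probability at least $c$. Given the past, the rest of the tree is dominated by $\bU$, and Lemma \ref{short} applies to it. Hence the walk is successful with conditional probability at least $c/2$. The number of walks is at most
\[
\sum_j4^j\ell_j/r_j\le Cn/r,
\]
so all of them are successful with probability at least $e^{-Cn/r}$.

Within stage $j$, divide the points $z$ into $400$ classes according to $z/\ell_j$ modulo $20$, and treat one class at a time. The successful paths from the chain of $z$ stay within $5\ell_j$ of $z$. So paths from different chains of one class never meet. Each class therefore raises the height by at most
\[
C(\ell_j/r_j)\,r_j^{5/4+\eps}\log^2n\le Cn^{1+\eps}r^{1/4}\log^2n,
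\]
and there are at most $C\log n$ classes in all.

After stage $j^*$, every cell is within $\ell=\ell_{j^*}$ of an attached cell, and $\ell<32r_{j^*}$. By (U2), with conditional probability tending to $1$, the tree path from every remaining cell to the attached set stays within $\ell\log^2n$ of that cell. By Lemma \ref{short}, again with conditional probability tending to $1$, each of these paths has at most $\ell^{5/4}n^{2\eps}\le Cn^{1+2\eps}r^{1/4}$ cells. Altogether $h\le Cn^{1+2\eps}r^{1/4}$. Replace $\eps$ by $\eps/3$.
\end{proof}

\section{Comparison of uniform and DFS trees}\label{comp}

Run $M$ independent iterations of GSST. In each one the root is chosen before the tree, deterministically or at random. Let $R^{U}_L$ and $R^{D}_L$ be the least value of $s_L$ obtained with uniform trees and with DFS trees, respectively. Let $R^U_*$ and $R^D_*$ be the corresponding least values of $s(\bG_n,\bT)$. The starred quantities are lower bounds for every selection rule.

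\begin{theorem}\label{main}
Let $\eps>0$, $1\le M\le e^n$ and $\mu=1+\log M$. The following statements hold with probability tending to $1$ as $n\to\infty$, uniformly in $M$.
\begin{enumerate}
\item On $\bH_n$, with each DFS tree grown from the root of the search,
\[
n^{4/3-\eps}\mu^{-1/3}\le R^D_*\le R^D_L\le n^{4/3+\eps}\mu^{-1/3}.
\]
\item On $\bH_n$ and on $\bQ_n$,
\[
n^{5/4-\eps}\mu^{-1/4}\le R^U_L\le n^{5/4+\eps}\mu^{-1/4}.
\]
\item On $\bH_n$ and on $\bQ_n$, with $\zeta$ as in Theorem \ref{anylow},
\[
R^U_*\ge c\,n\Big(\frac{n}{\mu+\log n}\Big)^{\zeta}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\beta=1/3$ in part 1 and $\beta=1/4$ in part 2. The claimed value is then $n(n/\mu)^\beta$. It suffices to establish it up to a factor $n^{3\eps}$.

For the lower bounds take $r=\lfloor n^{1-\eps}/\mu\rfloor$. If $r=0$, they follow from $s(\bG_n)\ge cn$. Otherwise Theorems \ref{dfslow} and \ref{ustlow} show that the probability of some iteration going below $cnr^{\beta-\eps}/\log n$ is at most
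\[
CMn^2\exp(-c\mu n^\eps/\log n),
\]
which tends to $0$. Part 3 follows in the same way from Theorem \ref{anylow}, with $r=\lfloor c'n/(\mu+\log n)\rfloor$ for a small constant $c'$.

For the upper bounds we use Theorems \ref{dfsup} and \ref{ustup}. If $\mu\le n^\eps$, the case $r=n$ applied to the first iteration is enough. Otherwise take $r=\lceil n^{1+\eps}/\mu\rceil\le n$. Each iteration uses at most $n^{1+\eps}r^\beta$ searchers with probability at least $p=\exp(-C\mu n^{-\eps})$. Since $Mp\to\infty$, some iteration does so with probability tending to $1$.
\end{proof}

We can now answer the two questions of the Introduction for these grids.

\begin{corollary}\label{cor1}
Fix $0<\theta<1/4$. On $\bH_n$, with DFS trees grown from the root of the search, the following hold with probability tending to $1$.
\begin{enumerate}
\item With the same budget $M\le\exp(n^{1-\theta})$ for both generators, $R^D_*\ge n^{\theta/13}R^U_L$.
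\item Labeled selection on one uniform tree uses fewer searchers than every search which follows any of $\lfloor\exp(n^{1/4-\theta})\rfloor$ independent DFS trees.
\end{enumerate}
\end{corollary}

\begin{proof}
Up to factors $n^{o(1)}$, the ratio in part 1 is $(n/\mu)^{1/12}$. The two quantities in part 2 are $n^{5/4+o(1)}$ and $n^{5/4+\theta/3+o(1)}$.
\end{proof}

\begin{corollary}\label{cor2}
Consider uniform trees of $\bH_n$ or $\bQ_n$, or DFS trees of $\bH_n$ grown from the root of the search. For every $A\ge1$ there is $c_A>0$ such that, for large $n$,
\[
\Pr\big(s(\bG_n,\bT)\le A\,s(\bG_n)\big)\le e^{-c_An}.
\]
\end{corollary}

\begin{proof}
Take $r$ to be a large constant in Theorems \ref{dfslow} and \ref{anylow}, and use $s(\bG_n)\le Cn$.
\end{proof}

\begin{remark}
In particular, the number $\alpha$ in the completeness theorem of \cite{KHG} satisfies $1-\alpha\le e^{-cn}$ on both grids. Theorem \ref{main} can also be read as a running time. For $0<\theta<1/4$, labeled selection reaches $n^{1+\theta}$ searchers on $\bH_n$ after $\exp(n^{1-4\theta+o(1)})$ uniform trees, but only after $\exp(n^{1-3\theta+o(1)})$ DFS trees.
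\end{remark}

\section{Conclusion}\label{concl}

We have determined, up to a factor $n^{o(1)}$, how the output of GSST with labeled selection improves with the number of trees on the honeycomb grid. The advantage of uniform trees has a geometric cause. Their rims are loop-erased walks, of dimension $5/4$, while the rims of DFS trees behave like lowest percolation crossings, of dimension $4/3$. Several problems remain.

\begin{enumerate}
\item \textbf{Theory.}
\begin{enumerate}
\item We have not determined the cost of DFS trees on the square grid, where the description by independent colors is not available. The simulations of the related kinetic walk in \cite{Kdy} suggest that the exponent is again $4/3$.
\item For one uniform tree, $s(\bG_n,\bT)$ lies between $n^{1+\zeta-o(1)}$ and $n^{5/4+o(1)}$. Does the best clearing order have a smaller exponent than labeled selection?
\end{enumerate}
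\item \textbf{Computation.} Theorem \ref{kappa} and Remark \ref{good} suggest biasing the generator towards low congestion. It would be useful to test this on floor plans of realistic size.
\item \textbf{Extensions.} We have not treated DFS trees searched from a different root, grids of higher dimension, or the interval graphs on which DFS trees did better in \cite{KHG}.
\end{enumerate}

\appendix

\section{Appendix: Results on percolation}\label{appA}

The following facts concern the fair coloring of the triangular lattice. We also use the BK and Reimer inequalities: the probability that events occur disjointly is at most the product of their probabilities.

\begin{enumerate}
\item[\textbf{P1}] \emph{Russo--Seymour--Welsh estimates} (see \cite{Nol}). There is $c_1>0$ such that a monochrome path crosses an annulus with radii $t<t'$ with probability at most $C(t/t')^{c_1}$. A rectangular ring of width $r$ and perimeter $\ell$ contains a surrounding black circuit with probability at least $e^{-C\ell/r}$. With probability at least $c$, the box $B(x,3R)$ contains no black path of diameter at least $R/4$.

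\item[\textbf{P2}] \emph{Arm exponents} \cite{SW,Nol}. Three disjoint monochrome paths, of any colors, cross an annulus with radii $t<t'$ with probability at most $C(t/t')^{2/3-\eps}$. For three paths of the same color this follows from Reimer's inequality; see \cite{BN}. For two disjoint monochrome paths, of any colors, inside a half-plane through the center, the bound is $C(t/t')^{1-\eps}$.

\item[\textbf{P3}] \emph{The lowest crossing.} Divide the boundary of a box into three arcs. Consider the black path between two of them which is closest to the third. After rescaling, it converges in law to a simple arc, which is one side of the boundary of an $\mathrm{SLE}_6$ hull \cite[Theorem 2 and Corollary 5]{Smi}; see also \cite{CN}. By duality this boundary is locally an $\mathrm{SLE}_{8/3}$ curve \cite{Dub}. So it is almost surely a $4/3$-arc \cite{Bef}.
\end{enumerate}

\section{Appendix: Results on uniform spanning trees and random curves}\label{appB}

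The following facts hold on both the square and the triangular lattice.

\begin{enumerate}
\item[\textbf{U1}] \emph{Basic properties} \cite[Chapters 4 and 10]{LP}. Wilson's algorithm \cite{Wil} generates a uniform spanning tree by adding loop-erased random walks, from any root and in any order. The tree $\bU$ is the limit of uniform trees of finite regions, and can be generated in the same way. Its dual is the uniform tree of $\LL^*$. Increasing events which depend on disjoint sets of edges are negatively correlated. If all vertices outside a finite set are identified, then the uniform tree of the resulting graph, restricted to the edges inside the set, is stochastically dominated by the uniform tree of the whole lattice. The same holds on $\LL^*$.

\item[\textbf{U2}] \emph{Random walk estimates} (see \cite[Sections 2 and 3]{Mas}). A walk started within distance $s$ of a connected set of diameter at least $10s$ hits the set before moving distance $4s$, with probability at least $c$. Let $G_W(z,z)$ be the expected number of visits to $z$ by a walk from $z$ before it leaves $W$. If $x\notin W$, then $G_W(z,z)\le C\log(2+|z-x|)$.

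\item[\textbf{U3}] \emph{The escape exponent} \cite[Proposition 4.4, Lemma 5.1 and Theorem 5.7]{Mas}. Let $\omega$ be the loop erasure of a walk from $x$ stopped at $y$, where $|y-x|\ge\rho$. An independent walk from $x$ reaches distance $\rho$ before returning to $\omega$ with probability at most $C\rho^{-3/4+\eps}$.

\item[\textbf{U4}] \emph{The scaling limit.} Each cell has a unique infinite path in $\bU$, its \emph{branch}. A rescaled branch converges in law to whole-plane $\mathrm{SLE}_2$ \cite{LSW,BLR}, which is a $5/4$-arc \cite{Bef}. Schramm's finiteness theorem (\cite{Sch}, \cite[Lemma 4.18]{BLR}) gives, for each $\eta>0$, a finite set $Z\subset\mathbb{R}^2$ with the following property. For large $\rho$, with probability at least $1-\eta$, the branch of every cell of $B(0,2\rho)$ joins the branch of a cell nearest to a point of $\rho Z$ before reaching diameter $\rho/10$.

\item[\textbf{U5}] \emph{Roughness} \cite[Theorem 1.3 and (1.21)]{AB}, used with short-distance cutoff $\ell_0/\rho$. Rectangles are \emph{well separated} if the distance from each to the others is at least its diameter. For each $\rho$, let a random family of curves in $B(0,2\rho)$ be given. Suppose that there are constants $\ell_0$ and $q<1$ such that any $k$ well separated rectangles, of aspect ratio $100$ and length at least $\ell_0$, are all traversed lengthwise by curves of the family with probability at most $q^k$. Then there is $d>1$ such that for every $\eta>0$ there is $t>0$ with the following property. With probability at least $1-\eta$, for all $s\ge\ell_0$, every curve of the family of diameter at least $\rho$ needs at least $t(\rho/s)^d$ squares of side $s$ to cover it.
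\end{enumerate}

\end{document}
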